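\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Hom}{Hom}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The transport operators of the control lift along a fixed control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langerock's control lift assigns a transport operator to every lift of a control to the first jet bundle of the control space. We determine all operators that arise from one piecewise smooth control, without any rank assumption. Whether an operator occurs is decided by pairs of instants, through a spanning condition and the sign of one determinant. The same theorem describes the closed-loop transition matrices of any linear time-varying system with integrable coefficients on a compact interval. We deduce a necessary and sufficient condition for all orientation-preserving operators to occur. In particular, controllability of the linearization on three consecutive subintervals suffices, where five were previously required. In dimension at least two, two subintervals do not suffice in general.
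\end{abstract}

\noindent\textbf{AMS classification:} 93B03, 93B52, 53C05, 15A23.

\section{Introduction and preliminary definitions}

In the coordinate-free treatment of the Maximum Principle by B.~Langerock \cite{Lang}, a control $u$ does not by itself determine a variational equation. One first has to choose a lift $\psi$ of $u$ to the first jet bundle of the control space, and this lift defines a transport operator $\psi_a^b$. It is shown in \cite{Lang} that the closure of the vertical variational cone is the same for all lifts. The transport operator is not, and we ask how much freedom there is: \emph{which linear maps are the transport operators of the lifts of one given control?}

We answer this question for every control. After a reference lift has been fixed, each subinterval $[s,t]$ of $[a,b]$ determines a linear space $W(s,t)$, which consists of the directions in which the linearized system can be steered during $[s,t]$. Write $G(E)$ for the group of orientation-preserving linear maps that equal the identity modulo $E$. Theorem~\ref{main} states that the set of transport operators, taken relative to the reference lift, is
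\begin{equation}\label{formula}
\bigcap_{a\le s\le t\le b} G(W(t,b))\,G(W(s,t))\,G(W(a,s)),
\end{equation}
and it gives an explicit test for membership. Thus the requirement that the transport be invertible at all times creates no obstruction beyond those visible at two instants.

In the language of linear systems, the problem is to describe the transition matrices that can be produced by state feedback. For controllable time-invariant systems every matrix of positive determinant can be produced in any positive time. This was stated by R.W.~Brockett \cite{Bro} and proved by M.~Abdelgalil and T.T.~Georgiou \cite{AG}. For time-varying systems, attainability on sufficiently long intervals has been studied in connection with the control of Lyapunov invariants (see \cite{MP,Koz}). The work closest to ours is that of F.~Liu, Y.~Zhang and P.~Tsiotras \cite{LZT}. They ask when all matrices of positive determinant are attainable on a prescribed interval, and what the attainable set is (Problems~1 and~2 there). They answer both questions under the assumption that the interval consists of five subintervals, on each of which the controllability Gramian has the same rank as on the whole interval. The attainable set is then a translate of a group.

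Theorems~\ref{main} and~\ref{all} solve both problems with no such assumption. They also show that the number five can be lowered to three, and not to two (Corollary~\ref{three} and Remark~\ref{examples}). We further determine when the attainable set is dense, find the optimal horizon for bounded uniformly completely controllable systems and, when the linearized system is controllable, describe the germs of the nonlinear flows along the control.

Several ingredients are borrowed. The substitution that makes the feedback equation linear is standard (see \cite{Bro,AG}). Concentrating the input near finitely many instants is a device of E.K.~Makarov and S.N.~Popova \cite{MP}, who work with matrices having positive leading principal minors. The combinatorial objects of Section~\ref{cyclic} come from coding theory and total positivity, as explained in Remark~\ref{credit}.

\medskip
We now recall the notions from \cite{Lang} that will be used. Smooth means of class $C^\infty$. A \emph{geometric control structure} $(\tau,\nu,\rho)$ consists of fibre bundles $\tau:M\to\R$ and $\nu:U\to M$, together with a bundle map $\rho:U\to J^1\tau$ over $M$. We denote the fibre dimensions of $\tau$ and $\nu$ by $d\geq 1$ and $m$, and their vertical bundles by $V\tau$ and $V\nu$. A \emph{control} is a piecewise smooth section $u:[a,b]\to U$ of $\tau\circ\nu$, with $a<b$, whose base curve $c=\nu\circ u$ is continuous and satisfies $j^1c=\rho\circ u$. In adapted coordinates $(t,x^i,u^\alpha)$ this reads $\dot x^i=\rho^i(t,x,u)$.

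A \emph{lift} of $u$ is a piecewise smooth curve $\psi$ in $J^1\nu$ over $u$ such that $\psi(t)$, regarded as a linear map $T_{c(t)}M\to T_{u(t)}U$, sends $\dot c(t)$ to $\dot u(t)$ on every smooth piece. These are the piecewise $\Lambda$-admissible curves over $u$ of \cite[Section~6]{Lang}. If $u^\alpha_i(t)$ are the jet coordinates of $\psi$, its \emph{transport operator} $\psi_a^t:V_{c(a)}\tau\to V_{c(t)}\tau$ is the solution operator of
\begin{equation}\label{transport}
\dot v^k=\Bigl(\frac{\partial\rho^k}{\partial x^i}+\frac{\partial\rho^k}{\partial u^\alpha}\,u^\alpha_i\Bigr)v^i .
\end{equation}

The following facts are proved in the same place. Every control has a lift. For every lift there are a subdivision $a=a_0<\dots<a_\ell=b$ and local sections $\sigma_i$ of $\nu$, each with values in one adapted chart, such that $\psi=j^1\sigma_i\circ c$ on the $i$-th subinterval. Finally, let $\T:J^1\tau\to TM$ be the total time derivative, and let $\Phi$ be the \emph{composite flow} obtained by following the vector fields $\T\circ\rho\circ\sigma_i$ in turn, for the times $a_i-a_{i-1}$. Then $\psi_a^b$ is the restriction of $T\Phi$ to $V_{c(a)}\tau$.

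\begin{defn}
The {\rm transport set} of a control $u$ is
\[\Tr(u)=\{\psi_a^b\mid \psi\text{ is a lift of }u\}.\]
\end{defn}

Angle brackets denote linear spans. The determinant of the endomorphism of a zero-dimensional space is $1$.

\section{A linear framework for the lifts of a control}\label{linear}

Fix a control $u$ and any lift $\chi$ of $u$, and put $\V=V_{c(a)}\tau$. By means of a piecewise smooth frame we identify the spaces $V_{u(t)}\nu$ with $\R^m$. The fibre derivative of $\rho$ at $u(t)$ is then a linear map $\partial_u\rho(t):\R^m\to V_{c(t)}\tau$, and we put
\begin{equation}\label{defB}
B(t)=(\chi_a^t)^{-1}\circ\partial_u\rho(t):\R^m\to\V .
\end{equation}

The bundle $J^1\nu\to U$ is affine. Hence another lift $\psi$ differs from $\chi$ by a piecewise smooth family of linear maps $T_{c(t)}M\to\R^m$, which is subject only to the condition of vanishing on $\dot c(t)$. Since $T_{c(t)}M=\R\dot c(t)\oplus V_{c(t)}\tau$, the family
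\[K(t)=(\psi(t)-\chi(t))\circ\chi_a^t\in\Hom(\V,\R^m)\]
can be any piecewise smooth one. By (\ref{transport}), the curve $X(t)=(\chi_a^t)^{-1}\psi_a^t$ solves
\begin{equation}\label{closed}
\dot X=BKX,\qquad X(a)=\id .
\end{equation}

It costs nothing to study (\ref{closed}) in greater generality. Until the end of Section~\ref{sectionall}, $\V$ is a real linear space of dimension $d$ and $B:[a,b]\to\Hom(\R^m,\V)$ is any integrable map.

\begin{defn}
We denote by $\Tr(B)$ the set of all $X(b)$, where $X$ solves (\ref{closed}) for some bounded measurable $K$. For $a\le s\le t\le b$ we put
\[W(s,t)=\Bigl\{\int_s^tB(r)v(r)\,dr\ \Big|\ v\in L^\infty([s,t],\R^m)\Bigr\},\qquad W=W(a,b).\]
\end{defn}

This covers every linear system $\dot x=A(t)x+B_0(t)v$ with integrable coefficients. If $\Psi(t,s)$ is the transition matrix of $A$ and $B(t)=\Psi(a,t)B_0(t)$, then the closed-loop transition matrices on $[a,b]$ form the set $\Psi(b,a)\Tr(B)$.

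A covector $\eta$ annihilates $W(s,t)$ iff $\eta\circ B=0$ almost everywhere on $[s,t]$. Comparing annihilators gives the following properties.
\begin{itemize}
\item[(W1)] $W(r,t)=W(r,s)+W(s,t)$ for $r\le s\le t$, and $W(s,s)=0$.
\item[(W2)] $W(s,t)$ is the sum of the spaces $\im B(r)$ over the Lebesgue points $r\in\,]s,t[$ of $B$, and hence over finitely many of them.
\item[(W3)] There is a smooth map $Q:[a,b]\to\Hom(W,\R^m)$ with $\int_a^bBQ\,dt=\id_W$.
\end{itemize}

For a subspace $E\subset\V$ we put
\[G(E)=\{h\in\GL(\V)\mid \det h>0,\ \im(h-\id)\subset E\}.\]
This is a group, and it increases with $E$. Every $h\in G(E)$ preserves each subspace containing $E$ and satisfies $\det h=\det(h|_E)$. As a manifold, $G(E)$ is the product of $\GL^+(E)$ and a linear space, so it is connected. If $X$ and $Y$ have positive determinant, then
\begin{equation}\label{difference}
YX^{-1}\in G(E)\iff \im(Y-X)\subset E .
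\end{equation}
In particular, every solution of (\ref{closed}) satisfies
\begin{equation}\label{necessary}
X(t)X(s)^{-1}\in G(W(s,t))\qquad(s\le t).
\end{equation}

In the geometric setting, replacing $\chi$ by $\psi$ replaces $B$ by $X^{-1}B$. Since $X(t)$ preserves $W$, the space $W$ depends on $u$ only. The spaces $W(s,t)$ may depend on $\chi$, but the results below hold for every choice of $\chi$.

\section{Some properties of cyclic families of arcs and vectors}\label{cyclic}

Prescribing $X(b)=g$ amounts to gluing the ends of $[a,b]$ by means of $g$. Time then becomes cyclic, and we need two lemmas adapted to this situation.

Let $S$ be a nonempty finite cyclically ordered set. We write $p^-$ and $p^+$ for the predecessor and the successor of $p\in S$. An \emph{arc} is a set of consecutive elements of $S$, where $\emptyset$ and $S$ are allowed. Consider arcs $A_1,\dots,A_N$ such that, for every $p\in S$, the set
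\[I_p=\{i\mid p\in A_i\}\]
has exactly $d$ elements. For $\zeta=(\zeta_1,\dots,\zeta_N)\in(\R^d)^N$, let $\Delta_p(\zeta)$ be the determinant of the vectors $\zeta_i$, $i\in I_p$, taken in increasing order of $i$.

\begin{lem}\label{signs}
Let signs $\epsilon_p=\pm1$, $p\in S$, be given such that $\epsilon_p=\epsilon_q$ whenever $I_p=I_q$. Then there is a $\zeta$ with $\epsilon_p\Delta_p(\zeta)>0$ for all $p\in S$.
\end{lem}

\begin{proof}
We use induction on $|S|$, the case $|S|=1$ being clear. If a point is deleted from $S$, arcs remain arcs and the remaining sets $I_p$ do not change. If $I_p=I_q$ for some $p\neq q$, it therefore suffices to delete $q$.

Assume that the $I_p$ are distinct. They have the same cardinality, so for each $p$ we can choose $i(p)\in I_p\setminus I_{p^-}$. The arc $A_{i(p)}$ is different from $S$ and starts at $p$. Choose $p$ for which this arc is shortest, and put $i=i(p)$, $j=i(p^+)$. The arc $A_j$ starts at $p^+$, does not contain $p$, and is at least as long as $A_i$. Hence
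\begin{equation}\label{onepoint}
A_i\setminus A_j=\{p\}.
\end{equation}

By induction there is a $\zeta$ that satisfies the required inequalities at all $q\ne p$. These inequalities are strict. After a small perturbation we may thus assume that the $d$ vectors indexed by $(I_p\setminus\{i\})\cup\{j\}$ are independent. Now replace $\zeta_i$ by $\zeta_i+\lambda\zeta_j$. For $q\neq p$ this does not change $\Delta_q$, because $i\in I_q$ implies $j\in I_q$ by (\ref{onepoint}). On the other hand, $\Delta_p$ is a nonconstant affine function of $\lambda$, so it can be given the sign $\epsilon_p$.
\end{proof}

Next, let $g\in\GL(\V)$ and let $w_1,\dots,w_N$ be nonzero vectors spanning $\V$. Define $w_i$ for all $i\in\Z$ by $w_{i+N}=gw_i$. Any $2N$ consecutive vectors then span $\V$. A \emph{chain} is a sequence $x=(x_j)_{j\in\Z}$ in $\V$ such that $x_j-x_{j-1}\in\R w_j$ for all $j$. It is called \emph{periodic} if $x_{j+N}=gx_j$ for all $j$.

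Let $f(i)$ be the least $l>i$ with $w_i\in\langle w_{i+1},\dots,w_l\rangle$. Clearly $f(i+N)=f(i)+N$. By the definition of $f(i)$ there is a chain $z^i$ such that
\[z^i_i=w_i,\qquad z^i_j=0\quad\text{for } j<i\text{ and for } j\ge f(i).\]
We choose such chains for $1\le i\le N$ and define the others by $z^{i+N}_{j+N}=gz^i_j$. Finally, we put
\[J_j=\{i\in\Z\mid i\le j<f(i)\}.\]

\begin{lem}\label{chains}
For every $j$, the vectors $z^i_j$ with $i\in J_j$ form a basis of $\V$. The periodic chains are precisely the locally finite sums $\sum_i c_iz^i$ with real coefficients satisfying $c_{i+N}=c_i$.
\end{lem}

\begin{proof}
For $i\le j$ we have
\begin{equation}\label{triangular}
z^i_j\in w_i+\langle w_{i+1},\dots,w_j\rangle .
\end{equation}
Hence the $z^i_j$ with $i\le j$ span the same space as the $w_i$ with $i\le j$, namely $\V$. Those with $i\notin J_j$ vanish. Suppose that there is a nontrivial linear relation between the others, and let $i\in J_j$ be the least index occurring in it. Then (\ref{triangular}) gives $w_i\in\langle w_{i+1},\dots,w_j\rangle$. This is impossible, since $w_i\neq0$ and $j<f(i)$.

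Let $x$ be a chain, and write $x_j=\sum_{i\in J_j}c_i(j)z^i_j$. The chain $x-\sum_{i\in J_{j-1}}c_i(j-1)z^i$ vanishes at $j-1$, so its value at $j$ is a multiple of $w_j=z^j_j$. It follows that $c_i(j)=c_i(j-1)$ for $i\in J_j\cap J_{j-1}$. Thus $c_i(j)$ has a constant value $c_i$ for $i\le j<f(i)$, and $x=\sum_i c_iz^i$ with uniquely determined coefficients. By this uniqueness, $x$ is periodic iff $c_{i+N}=c_i$ for all $i$.
\end{proof}

\begin{rem}\label{credit}
The chains $z^i$ are a twisted version of the generators of minimal span that R.~Koetter and A.~Vardy use for tail-biting trellises \cite{KV}. When any $N$ consecutive $w_i$ span $\V$, the sets $J_j$ modulo $N$ form, up to the direction of the cyclic order, a Grassmann necklace in the sense of A.~Postnikov \cite{Pos}. In that case Lemma~\ref{signs} is closely related to the torus charts on positroid varieties of G.~Muller and D.E.~Speyer \cite{MS}, whose coordinates include the minors of the necklace. No result from these papers is used here.
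\end{rem}

\section{Products of the groups $G(E)$}

We first solve the problem in which the input acts at finitely many instants. Let $E_1,\dots,E_k$ be subspaces of $\V$. In this section $W$ denotes their sum. For $g\in\GL(\V)$ and $0\le p\le q\le k$ we put
\[E_{p,q}=E_{p+1}+\dots+E_q,\qquad R_{p,q}=E_{q,k}+gE_{0,p},\]
where $E_{p,p}=0$. Note that $E_{p,q}+R_{p,q}=R_{p,p}$.

\begin{prop}\label{products}
For $g\in\GL(\V)$ the following are equivalent.
\begin{enumerate}
\item[(1)] $g\in G(E_k)\cdots G(E_1)$.
\item[(2)] $g\in G(E_{q,k})\,G(E_{p,q})\,G(E_{0,p})$ whenever $0\le p\le q\le k$.
\item[(3)] $g\in G(W)$, and $R_{p,p}=W$ for all $p$. Moreover, whenever $p<q$ and $E_{p,q}\cap R_{p,q}=0$, we have $\det(\pi\circ g|_{E_{p,q}})>0$, where $\pi:W\to E_{p,q}$ is the projection along $R_{p,q}$.
\end{enumerate}
\end{prop}

\begin{proof}
Grouping the factors shows that (1) implies (2).

Assume (2), so that $g\in G(W)$. Fix $p\le q$, and abbreviate $P=E_{0,p}$, $E=E_{p,q}$, $F=E_{q,k}$ and $R=F+gP$. Write $g=h_3h_2h_1$ with $h_1\in G(P)$, $h_2\in G(E)$ and $h_3\in G(F)$. If $p=q$, then $h_2=\id$ and $R=h_3(F+P)=W$. In general, the map
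\[g-h_2=g(\id-h_1^{-1})+(h_3-\id)h_2\]
takes its values in $R$. If $E\cap R=0$, it follows that $\pi\circ g|_E=h_2|_E$, which has positive determinant. This proves (3).

Now assume (3). By (\ref{difference}), we have to find maps $X_0=\id,X_1,\dots,X_k=g$ of positive determinant with $\im(X_p-X_{p-1})\subset E_p$. If $W=0$ there is nothing to prove.

It suffices to treat the case $W=\V$. Indeed, $g|_W$ satisfies (3) in the space $W$. Suppose that the $X_p$ have been found on $W$. On a complement $C$ of $W$, write $(g-\id)|_C=L_1+\dots+L_k$ with $L_p:C\to E_p$, and put $X_p|_C=\id+L_1+\dots+L_p$. This extension does not change the determinants.

So let $W=\V$. We may discard those $E_p$ that vanish. Write bases of $E_1,\dots,E_k$ one after another as $w_1,\dots,w_N$, so that
\[E_p=\langle w_{n_{p-1}+1},\dots,w_{n_p}\rangle,\qquad 0=n_0<n_1<\dots<n_k=N .\]
We use the notations of Lemma~\ref{chains} for these vectors and for $g$. Then
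\begin{equation}\label{windows}
E_{p,q}=\langle w_{n_p+1},\dots,w_{n_q}\rangle,\qquad R_{p,q}=\langle w_{n_q+1},\dots,w_{n_p+N}\rangle .
\end{equation}

The vectors $w_{n_p-N+1},\dots,w_{n_p}$ span $g^{-1}R_{p,p}=\V$. Hence $f(i)\le n_p$ for $i\le n_p-N$, that is, $J_{n_p}\subset\,]n_p-N,n_p]$. The image $I_p$ of $J_{n_p}$ in $\Z/N\Z$ therefore has exactly $d$ elements. Give $S=\{0,\dots,k-1\}$ its natural cyclic order. The class of $i$ belongs to $I_p$ iff the class of $n_p$ lies in the image of the integer interval $[i,f(i)[$. The set of such $p$ is an arc of $S$. We are thus in the setting of Lemma~\ref{signs}.

Identify $\V^*$ with $\R^d$. For covectors $\zeta_i\in\V^*$ with $\zeta_{i+N}=\zeta_i$, define endomorphisms $Y_j$ of $\V$ by
\[Y_jv=\sum_i\zeta_i(v)\,z^i_j .\]
For each $v$, the sequence $(Y_jv)$ is a periodic chain. Consequently
\begin{equation}\label{Yprop}
Y_N=gY_0,\qquad \im(Y_{n_p}-Y_{n_{p-1}})\subset E_p .
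\end{equation}
By the first part of Lemma~\ref{chains}, $\det Y_{n_p}=\kappa_p\Delta_p(\zeta)$ for $p\in S$, where the constant $\kappa_p\neq0$ does not depend on $\zeta$.

We claim that $\kappa_p$ and $\kappa_q$ have the same sign if $p<q$ and $I_p=I_q$. By Lemma~\ref{chains}, the values at $n_p$ and at $n_q$ of a periodic chain then have the same coordinates $c_i$, $i\in I_p$, with respect to two fixed bases. So there is an $h\in\GL(\V)$ such that
\[x_{n_q}=hx_{n_p}\qquad\text{for every periodic chain }x .\]
In particular $Y_{n_q}=hY_{n_p}$ for all $\zeta$, and $\kappa_q=\kappa_p\det h$.

To compute $h$, put $E=E_{p,q}$ and $R=R_{p,q}$. Suppose that $v'-v\in E$ and $gv-v'\in R$. By (\ref{windows}) there is a periodic chain taking the values $v$, $v'$, $gv$ at $n_p$, $n_q$, $n_p+N$, and so $v'=hv$. The choice $v=0$ shows that $E\cap R=0$. The projection $\pi$ is therefore defined, and for any $v$ we may take $v'=v+\pi(gv-v)$. Thus
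\[h=\id+\pi\circ(g-\id).\]
This map induces the identity on $\V/E$ and restricts to $\pi\circ g$ on $E$. By (3) we get $\det h>0$, which proves the claim.

Lemma~\ref{signs}, with $\epsilon_p$ the sign of $\kappa_p$, now provides a $\zeta$ such that $\det Y_{n_p}>0$ for $0\le p<k$. The same holds for $p=k$, since $Y_N=gY_0$. By (\ref{Yprop}), the maps $X_p=Y_{n_p}Y_0^{-1}$ have the required properties.
\end{proof}

\section{The set of transport operators}

We return to the notations of Section~\ref{linear}. For $g\in\GL(\V)$ and $s\le t$, put
\[R_g(s,t)=W(t,b)+gW(a,s).\]
Once the ends of $[a,b]$ are glued by $g$, this is the space of directions available outside $[s,t]$.

\begin{thm}\label{main}
Let $B$ be integrable. For $g\in\GL(\V)$ the following are equivalent.
\begin{enumerate}
\item[(1)] $g\in\Tr(B)$.
\item[(2)] $g\in G(W(t,b))\,G(W(s,t))\,G(W(a,s))$ whenever $a\le s\le t\le b$.
\item[(3)] $g\in G(W)$, and
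\begin{enumerate}
\item[(a)] $R_g(t,t)=W$ for all $t\in[a,b]$;
\item[(b)] whenever $s<t$ and $W(s,t)\cap R_g(s,t)=0$, we have $\det(\pi\circ g|_{W(s,t)})>0$, where $\pi:W\to W(s,t)$ is the projection along $R_g(s,t)$.
\end{enumerate}
\item[(4)] There is a smooth map $Z:[a,b]\to\Hom(\V,\R^m)$ such that $X(t)=\id+\int_a^tBZ\,dr$ is invertible for all $t$, and $X(b)=g$.
\end{enumerate}
If $B$ is obtained by (\ref{defB}) from a control $u$ and a lift $\chi$, then $\Tr(u)=\chi_a^b\circ\Tr(B)$.
\end{thm}

\begin{proof}
By (\ref{necessary}), (1) implies (2). The equivalence of (2) and (3) follows by applying Proposition~\ref{products} to all triples $W(a,s)$, $W(s,t)$, $W(t,b)$. If (4) holds, then $X$ solves (\ref{closed}) with the continuous gain $K=ZX^{-1}$, and (1) follows. This gain is piecewise smooth when $B$ is, so the last assertion will follow as well. It remains to show that (2) implies (4), and we may assume that $W\ne0$.

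We first select finitely many instants. For each point $(s,t)$ of the compact triangle $a\le s\le t\le b$, use (W2) to choose a finite set $D_{s,t}\subset\,]a,b[\,\setminus\{s,t\}$ of Lebesgue points with the following property: the images of $B$ at its points in $]a,s[$, $]s,t[$ and $]t,b[$ span $W(a,s)$, $W(s,t)$ and $W(t,b)$, respectively. All pairs $(s',t')$ in some neighbourhood of $(s,t)$ divide $D_{s,t}$ into the same three parts. Cover the triangle by finitely many of these neighbourhoods. Let $t_1<\dots<t_k$ be the points of the union of the corresponding sets $D_{s,t}$, and put $E_p=\im B(t_p)$, $t_0=a$, $t_{k+1}=b$.

Given $0\le p\le q\le k$, choose $s'\le t'$ with $s'\in\,]t_p,t_{p+1}[$ and $t'\in\,]t_q,t_{q+1}[$. The pair $(s',t')$ lies in the selected neighbourhood of some $(s,t)$, and therefore
\[E_{0,p}\supset W(a,s),\qquad E_{p,q}\supset W(s,t),\qquad E_{q,k}\supset W(t,b).\]
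Hence $g$ satisfies condition (2) of Proposition~\ref{products}. We obtain maps $X_0=\id,X_1,\dots,X_k=g$ with $X_p\in G(E_p)X_{p-1}$.

Next we replace the jumps from $X_{p-1}$ to $X_p$ by fast motions. Since $G(E_p)$ is connected, there is a smooth curve $\gamma_p:[0,1]\to G(E_p)X_{p-1}$ from $X_{p-1}$ to $X_p$ which is constant near both ends. The image of $\dot\gamma_p(r)$ lies in $E_p$. So we can write $\dot\gamma_p=B(t_p)Z_p$, with $Z_p$ smooth and compactly supported in $]0,1[$. For small $\varepsilon>0$ put
\[Z^\varepsilon(t)=\sum_{p=1}^k\frac1\varepsilon\,Z_p\Bigl(\frac{t-t_p}{\varepsilon}\Bigr),\qquad X^\varepsilon(t)=\id+\int_a^tBZ^\varepsilon\,dr .\]
If $B$ were equal to $B(t_p)$ on each interval $[t_p,t_p+\varepsilon]$, then $X^\varepsilon$ would run through $\gamma_1,\dots,\gamma_k$ in turn. The error is bounded, uniformly in $t$, by a constant multiple of
\[\sum_{p=1}^k\frac1\varepsilon\int_{t_p}^{t_p+\varepsilon}\|B(r)-B(t_p)\|\,dr .\]
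This tends to $0$, because the $t_p$ are Lebesgue points. Thus $X^\varepsilon(b)\to g$, and the distance from $X^\varepsilon(t)$ to the compact set $\bigcup_p\gamma_p([0,1])\subset\GL(\V)$ tends to $0$ uniformly in $t$.

Finally, the map $g-X^\varepsilon(b)$ takes its values in $W$. With $Q$ as in (W3), put
\[Z=Z^\varepsilon+Q\circ(g-X^\varepsilon(b)).\]
The corresponding curve $X$ ends exactly at $g$, and $X-X^\varepsilon\to0$ uniformly. For small $\varepsilon$, $X(t)$ is therefore invertible for all $t$.
\end{proof}

Although $B$ is only assumed to be integrable, the answer has a finite description.

\begin{cor}
The set $\Tr(B)$ is an open semialgebraic subset of $G(W)$. The intersection (\ref{formula}) can be restricted to at most $(d+1)^2$ pairs $(s,t)$, which depend on $B$ only.
\end{cor}

\begin{proof}
If $Z$ is as in (4) and $g'\in G(W)$ is close to $g$, then $Z+Q\circ(g'-g)$ satisfies (4) for $g'$. So $\Tr(B)$ is open.

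Each of the monotone families $W(a,s)$ and $W(t,b)$ takes at most $d+1$ values. Let $(P,F)$ be a pair of values, taken at some $s\le t$. By (W2) there are a largest $s^*$ with $W(a,s^*)=P$ and a smallest $t^*$ with $W(t^*,b)=F$. If $s^*\le t^*$, retain the pair $(s^*,t^*)$. Otherwise retain $(r,r)$, where $r=\max(s,t^*)$. The retained pair has the outer spaces $P$ and $F$, and its middle space is contained in that of any other pair with these outer spaces. The other pairs are therefore redundant. Each product of three groups in (\ref{formula}) is semialgebraic, being a polynomial image of a semialgebraic set.
\end{proof}

\section{Controls for which all transport operators occur}\label{sectionall}

We now compare $\Tr(B)$ with its obvious upper bound $G(W)$. When $W=\V$, this bound is the whole of $\GL^+(\V)$.

\begin{thm}\label{all}
Let $B$ be integrable. Then $\Tr(B)=G(W)$ iff neither of the following situations occurs.
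\begin{enumerate}
\item[(I)] For some $t$, both $W(a,t)$ and $W(t,b)$ are different from $W$.
\item[(II)] For some $s<t$ we have $0\ne W(s,t)\neq W$ and
\[W=W(a,s)\oplus W(s,t)=W(s,t)\oplus W(t,b).\]
\end{enumerate}
\end{thm}

\begin{proof}
Conditions (a) and (b) of Theorem~\ref{main} involve only $g|_W$, and every element of $\GL^+(W)$ extends to an element of $G(W)$.

In situation (I), choose hyperplanes $H\supset W(a,t)$ and $H'\supset W(t,b)$ of $W$, and $g\in\GL^+(W)$ with $gH=H'$. Then $R_g(t,t)\subset H'$, so (a) fails.

For a pair $s<t$ we write $P=W(a,s)$, $E=W(s,t)$ and $F=W(t,b)$. In situation (II), let $g$ map $E$ onto itself with negative determinant, and let it map $P$ onto $F$. Since $P\neq0$, the latter isomorphism can be chosen so that $\det g>0$. Then $R_g(s,t)=F$ and $\pi\circ g|_E=g|_E$, so (b) fails.

Conversely, suppose that (I) does not occur and let $g\in G(W)$. Condition (a) then holds. Let $s<t$ be such that $E\cap R=0$, where $R=F+gP$. If $E=0$ or $E=W$, the determinant in (b) equals $1$ or $\det g$, and is positive. In the remaining case,
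\begin{equation}\label{dims}
\max(\dim P,\dim F)\le\dim R\le\dim W-\dim E<\dim W .
\end{equation}
So $P$ and $F$ are different from $W$. As (I) occurs neither at $s$ nor at $t$, we get $E+F=W=P+E$. By (\ref{dims}) both sums are direct. Thus (b) can fail only at a pair $(s,t)$ as in (II).
\end{proof}

Let us call a subinterval $[s,t]$ \emph{spanning} if $W(s,t)=W$. For $W=\V$ this means that the linear system is controllable on $[s,t]$. Theorems~1 and~2 of \cite{LZT} give $\Tr(B)=G(W)$ when $[a,b]$ can be divided into five spanning subintervals.

\begin{cor}\label{three}
If $[a,b]$ can be divided into three spanning subintervals, then $\Tr(B)=G(W)$. If $\Tr(B)=G(W)$, then $[a,b]$ can be divided into two spanning subintervals.
\end{cor}

\begin{proof}
We may assume that $W\neq0$. Let $[a,t_1]$, $[t_1,t_2]$ and $[t_2,b]$ be spanning. Then (I) is impossible. In situation (II), none of $[a,s]$, $[s,t]$ and $[t,b]$ is spanning. For the outer intervals this forces $s<t_1$ and $t>t_2$, and then $[s,t]$ is spanning, a contradiction.

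If $\Tr(B)=G(W)$, then (I) does not occur, so the sets $\{t\mid W(a,t)=W\}$ and $\{t\mid W(t,b)=W\}$ cover $[a,b]$. They are nonempty, and they are open by (W2). Hence they have a common point.
\end{proof}

\begin{rem}\label{examples}
Let $d\ge2$ and let $e_1,\dots,e_d$ be a basis of $\V$. To a word $i_1,\dots,i_k$ we associate a smooth single-input system $\dot x=B(t)u$ on $[0,k]$, where $B(t)$ is a nonzero multiple of $e_{i_j}$ on $]j-1,j[$ and is flat at the integers. We take the control $u=0$ with the lift $u^\alpha_i=0$.

(i) Consider the word $1,2,\dots,d,\dots,2,1$, and put $H_i=\langle e_1,\dots,e_i\rangle$. The instant $d-\frac12$ divides the interval into two spanning subintervals, so (a) holds for all $g$. Situation (II) occurs exactly at the pairs $(i,2d-1-i)$ with $1\le i<d$, where $P=F=H_i$ and $E=\langle e_{i+1},\dots,e_d\rangle$. There $E\cap R=0$ iff $gH_i=H_i$, and the determinant in (b) is then $\det g/\det(g|_{H_i})$. Therefore
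\[\Tr(B)=\{g\in\GL^+(\V)\mid \det(g|_{H_i})>0\text{ whenever }gH_i=H_i\}.\]
So two spanning subintervals are not sufficient. The example also shows that the pairs $s<t$ cannot be omitted from (\ref{formula}), since every term with $s=t$ equals $\GL^+(\V)$.

(ii) For the word $1,\dots,d,1,\dots,d$, situation (I) does not occur. Nor does (II), because $e_1$ would belong to both $W(a,s)$ and $W(s,t)$. Hence $\Tr(B)=\GL^+(\V)$. The middle one of three spanning subintervals would have to lie in $[d-1,d+1]$, which is impossible for $d\geq3$. So three spanning subintervals are not necessary.
\end{rem}

In the first example only a thin set of operators is missing. We now describe in general what remains of the obstructions when thin sets are disregarded. Call $t$ a \emph{splitting instant} if $W=W(a,t)\oplus W(t,b)$. For such $t$ and $g\in G(W)$, put
\[\mu_t(g)=\det(\pi_t\circ g|_{W(a,t)}),\]
where $\pi_t:W\to W(a,t)$ is the projection along $W(t,b)$.

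\begin{prop}
Let $\Omega$ be the set of all $g\in G(W)$ with $\mu_t(g)>0$ for every splitting instant $t$. Then $\Tr(B)\subset\Omega$, and $\Omega\setminus\Tr(B)$ lies in a proper algebraic subset of the affine space $\id+\Hom(\V,W)$. In particular, $\Tr(B)$ is dense in $G(W)$ iff there is no splitting instant at which both $W(a,t)$ and $W(t,b)$ are nonzero.
\end{prop}

\begin{proof}
The inclusion follows from condition (b) for the pairs $(a,t)$.

Call $g$ generic if $\dim(F+gP)=\min(\dim W,\dim P+\dim F)$ for each of the finitely many pairs of spaces $P=W(a,s)$, $F=W(t,b)$. The other $g$ form a proper algebraic set. Let $g\in\Omega$ be generic. Condition (a) holds, since $\dim W(a,t)+\dim W(t,b)\ge\dim W$.

Suppose that $E=W(s,t)$ is nonzero and meets $R=F+gP$ trivially. Then $R\neq W$, so $\dim P+\dim F=\dim R=\dim W-\dim E$. Hence $W=P\oplus E\oplus F$, and $s$ and $t$ are splitting instants. Write $g|_W$ in blocks with respect to this decomposition. Then $\det g_{PP}=\mu_s(g)>0$, and for $e\in E$,
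\[ge-g(g_{PP}^{-1}g_{PE}\,e)\equiv(g_{EE}-g_{EP}g_{PP}^{-1}g_{PE})\,e\pmod F .\]
So $\pi\circ g|_E$ is the Schur complement on the right. Its determinant is $\mu_t(g)/\mu_s(g)>0$, and (b) holds.

If one of the summands vanishes at every splitting instant, then each $\mu_t(g)$ equals $1$ or $\det g$, and $\Omega=G(W)$. If both summands are nonzero at some $t$, take a $g\in G(W)$ that preserves them and reverses both orientations. Then $\mu_t<0$ on a neighbourhood of $g$.
\end{proof}

Corollary~\ref{three} also has a uniform version. It concerns the property known as uniform global attainability (see \cite{Koz}), for which it gives the optimal horizon. Consider a system $\dot x=A(t)x+B_0(t)v$ in $\R^d$, with bounded measurable coefficients defined on $\R$, and let $\Psi$ be the transition matrix of $A$. The system is called \emph{$\vartheta$-uniformly completely controllable} if there is an $\alpha>0$ such that, for all $t$,
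\[\int_t^{t+\vartheta}\Psi(t,r)B_0(r)B_0(r)^\top\Psi(t,r)^\top dr\ \ge\ \alpha\,\id .\]

\begin{cor}
Let a system with bounded coefficients be $\vartheta$-uniformly completely controllable, and let $\mathcal H\subset\GL^+(\R^d)$ be compact. Then for every $t_0\in\R$, every $H\in\mathcal H$ is the closed-loop transition matrix on $[t_0,t_0+3\vartheta]$ of a measurable feedback gain that is bounded independently of $t_0$ and $H$. For $d\geq2$ the factor $3$ cannot be replaced by a smaller one.
\end{cor}

\begin{proof}
Suppose that for each $n$ there are $t_n$ and $H_n\in\mathcal H$ for which no gain bounded by $n$ will do. For $t\in[0,3\vartheta]$ put
\[B_n(t)=\Psi(t_n,t_n+t)B_0(t_n+t),\qquad C_n=B_nB_n^\top,\]
and let $g_n=\Psi(t_n,t_n+3\vartheta)H_n$. After passing to a subsequence, $g_n\to g\in\GL^+(\R^d)$ and $C_n\to C$ weakly$^*$ in $L^\infty$. The integrals of $C_n$ over the three thirds of $[0,3\vartheta]$ are uniformly positive definite, so those of $C$ are positive definite. Apply Corollary~\ref{three} and Theorem~\ref{main} with $C$ in the place of $B$. We obtain a smooth $Z$ such that $X(t)=\id+\int_0^tCZ\,dr$ is invertible for all $t$ and ends at $g$. Put
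\[L_n=\Bigl(\int_0^{3\vartheta}C_n\,dr\Bigr)^{-1}\Bigl(g_n-\id-\int_0^{3\vartheta}C_nZ\,dr\Bigr),\]
\[X_n(t)=\id+\int_0^tC_n(Z+L_n)\,dr .\]
Then $L_n\to0$ and $X_n(3\vartheta)=g_n$. The $X_n$ are uniformly Lipschitz and converge pointwise to $X$, hence uniformly. So for large $n$ the gains
\[B_n(t)^\top(Z(t)+L_n)X_n(t)^{-1}\Psi(t_n,t_n+t),\]
applied at time $t_n+t$, are uniformly bounded. They produce $H_n$, which is a contradiction.

For the last assertion, write $\R^d=P\oplus E$ with both summands nonzero. Take $A=0$ and a smooth $B_0$ of period $2$, with image $P$ on $]0,1[$ and image $E$ on $]1,2[$. This system is $\vartheta$-uniformly completely controllable for every $\vartheta>1$. Situation (II) occurs on $[0,3]$, so some matrix of positive determinant is not attainable there. Since a gain can be extended by zero, this matrix is not attainable on any $[0,T]$ with $T\le3$. Given $\lambda<3$, it remains to choose $\vartheta>1$ with $\lambda\vartheta\le3$.
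\end{proof}

\section{Composite flows and abnormal extremals}

We return to a control $u$ of a geometric control structure, and write $M_t=\tau^{-1}(t)$. Let $\theta$ be a germ at $c(a)$ of a diffeomorphism from $M_a$ to $M_b$, with $\theta(c(a))=c(b)$. We say that $\theta$ is \emph{realized along $u$} if there are a subdivision of $[a,b]$ and smooth local sections $\sigma_i$ of $\nu$, with $\sigma_i\circ c=u$ on the $i$-th subinterval, whose composite flow has the germ $\theta$ on $M_a$. When the linearized system is controllable, Theorem~\ref{main} contains all obstructions to this.

\begin{prop}\label{germs}
Assume that $W=\V$. Then $\theta$ is realized along $u$ iff $T_{c(a)}\theta\in\Tr(u)$.
\end{prop}

\begin{proof}
Necessity follows from the facts recalled in Section~1. Conversely, let $\psi$ be a lift with $\psi_a^b=T_{c(a)}\theta$, induced by sections $\sigma_i$ with values in adapted charts. Take $\psi$ as the reference lift, and use the frames $\partial/\partial u^\alpha$ of these charts. This does not affect $W$. Let $Q$ be as in (W3). For small $\xi\in\V$, let $\sigma_i^\xi$ be the section obtained by adding $Q(t)\xi$ to the components $\sigma_i^\alpha(t,x)$.

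Let $\Phi_t(x,\xi)\in M_t$ be the position at time $t$ of the point $x\in M_a$ under the flows associated with the $\sigma_i^\xi$. At $(c(a),0)$, variation of constants gives
\[\partial_x\Phi_t=\psi_a^t,\qquad \partial_\xi\Phi_b=\psi_a^b\circ\int_a^bBQ\,dt=\psi_a^b .\]
By the implicit function theorem there is a smooth germ $\xi(x)$ with $\xi(c(a))=0$ and $\Phi_b(x,\xi(x))=\theta(x)$. Since $\partial_x\Phi_b=T_{c(a)}\theta$, the derivative of $\xi$ vanishes at $c(a)$. Hence $\theta_t(x)=\Phi_t(x,\xi(x))$ has the invertible derivative $\psi_a^t$ at $c(a)$.

Continue $\theta_t$ slightly beyond the $i$-th subinterval, using the same section $\sigma_i^{\xi(x)}$. The map $(t,x)\mapsto\theta_t(x)$ is injective on the compact set $[a_{i-1},a_i]\times\{c(a)\}$ and is a local diffeomorphism at each of its points. It is therefore a diffeomorphism on a neighbourhood of this set. On the image of that neighbourhood we define a smooth section of $\nu$ by
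\[\tilde\sigma_i(\theta_t(x))=\sigma_i^{\xi(x)}(\theta_t(x)).\]
Then $\tilde\sigma_i\circ c=u$ on the $i$-th subinterval, and the curves $t\mapsto\theta_t(x)$ are integral curves of $\T\circ\rho\circ\tilde\sigma_i$. The composite flow of these vector fields has the germ $\theta_b=\theta$.
\end{proof}

We close by relating $W$ to the multipliers of \cite{Lang}. A covector $\eta_0\in\V^*$ annihilates $W$ iff $\eta(t)=\eta_0\circ(\chi_a^t)^{-1}$ satisfies $\eta_k\,\partial\rho^k/\partial u^\alpha=0$ along $u$. By (\ref{transport}), the curves $\eta$ obtained in this way are exactly the solutions of $\dot\eta_i=-\eta_k\,\partial\rho^k/\partial x^i$ that obey this constraint. Every abnormal extremal therefore has $W\neq\V$. The inclusion $\Tr(B)\subset G(W)$ expresses that all lifts transport these covectors in the same way. Theorem~\ref{main} determines the transport set of an abnormal extremal as well, but Proposition~\ref{germs} does not apply to it, and we have not determined which nonlinear germs are realized in that case.

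\end{document}
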